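# A Short Proof of the Hardness of Undirected Edge-Disjoint Paths with Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-Disjoint Paths with Congestion (EDPwC) asks to connect as many terminal pairs as possible in an $N$-vertex graph, using no edge more than $c$ times. In All-or-Nothing Flow with Congestion (ANFwC), a connected pair may split its unit of flow among several paths. Andrews, Chuzhoy, Khanna and Zhang showed that for every constant $\varepsilon>0$ and $c=o(\log\log N/\log\log\log N)$, neither problem has a $(\log N)^{\frac{1-\varepsilon}{c+1}}$-approximation in undirected graphs, unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$. They also gave a matching integrality gap for the multicommodity flow relaxation.

We give a short proof of this theorem, with the same ratio, range of congestion and complexity assumption. It starts from the basic PCP theorem and does not use parallel repetition. One random graph, analyzed with a first-moment estimate and a union bound, yields both hardness results and the integrality gap.

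## 1 Introduction

An instance of *edge-disjoint paths with congestion* (EDPwC) consists of an undirected graph on $N$ vertices, a set of source-sink pairs called *demands*, and an integer $c\ge1$. A solution gives a path to each of some subset of the demands, with at most $c$ paths on any edge, and the subset should be as large as possible. The case $c=1$ is the *edge-disjoint paths* problem (EDP). In *all-or-nothing flow with congestion* (ANFwC), each selected demand sends one unit of flow, possibly along many paths, and an edge carries at most $c$ units. Approximation ratios are measured against the optimum for congestion 1. The *multicommodity flow relaxation* maximizes the total flow subject to a limit of one unit per demand and one unit per edge.

Polylogarithmic approximations are known for all-or-nothing flow [10] and for EDPwC with $c=2$ [12]. The first polylogarithmic hardness for undirected EDP is due to Andrews and Zhang [5]. Andrews, Chuzhoy, Khanna and Zhang [4] improved it and extended it to larger congestion, as did Guruswami and Talwar [17] independently. The joint journal version [3] also proves a variant, with $c+2$ in place of $c+1$ in the exponent, in which all demands of a yes-instance can be routed. We do not treat that variant. For EDP without congestion, much stronger hardness has since been shown [11].

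Two proofs appear in [4]. The CK construction starts from the PCP of Samorodnitsky and Trevisan [19] and composes routing instances recursively to raise the congestion. The AZ construction starts from Raz's verifier [18] and builds many levels of random matchings. It reaches the exponent $\frac{1-\varepsilon}{c+1}$ after two modifications, one of which is a passage to many provers. As far as we know, all earlier proofs of the theorem depend on parallel repetition.

**Our results:** We reprove the main theorem of [4] with the best exponent obtained there. Logarithms are to base 2.

**Theorem 1** *For every constant $0<\varepsilon<1$ there is an $\eta>0$ with the following property. Let $c=c(N)$ be an integer with $1\le c\le\eta\log\log N/\log\log\log N$ for all large $N$, and put $R=(\log N)^{\frac{1-\varepsilon}{c+1}}$.*

*(a) If $c(N)$ is computable in time polynomial in $N$, then neither undirected EDPwC nor undirected ANFwC has a polynomial-time $R$-approximation algorithm with congestion $c$, unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$.*

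*(b) For every large $N$ there is an $N$-vertex instance on which the value of the multicommodity flow relaxation exceeds $R$ times the size of every EDPwC or ANFwC solution with congestion $c$.*

The range includes every $c=o(\log\log N/\log\log\log N)$. Throughout the range, $R\ge(\log\log N)^{(1-\varepsilon)/2\eta}$, so the ratio is superconstant.

**Overview of Techniques:** We first build a verifier that remains sound when the proof may list $c+1$ symbols per position on average. The verifier may make many queries and accept many answers, and with this freedom an elementary product construction suffices.

We then represent each possible reply to a query by paths called *lanes*. A demand strings together lanes that spell an accepted answer. The key step is to add independent random *junctions*. A junction picks a position of the proof, picks one lane for each symbol at that position, and makes these lanes share an edge. An honest proof uses at most one lane of each junction. In a no-instance, every large set of demands lists more than $c$ symbols at many positions, so some junction is overloaded. Finally we delete the few lanes that lie on short cycles, which makes every detour long.

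The exponent comes from the following count, in which lower-order factors are ignored. Let $k$ be the number of demands routable in a yes-instance, and let $\beta$ be the desired gap. A fixed set of $k/\beta$ demands overloads a random junction with probability $\beta^{-(c+1)}$. There are $\exp(k/\beta)$ such sets, so $k\beta^c$ junctions suffice. The graph then has $k\beta^c$ edges and can carry only $k/\beta$ detours of length $\beta^{c+1}$. Excluding shorter detours costs $\log N\approx\beta^{c+1}$.

Several ingredients are borrowed.

- Playing canonical paths against long detours goes back to [2, 5].
- Random shared edges and the union bound come from the integrality gap example in [4, Section 2.3]. Our construction turns that example into a reduction.
- Letting many demands share paths that encode short replies, joined by random matchings, is an idea of the AZ construction [4, Section 3.3].
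- Sampling and then deleting short cycles is the method of Erdős [13], applied to constraint satisfaction by Feder and Vardi [14].
- Our product of verifiers is a robust form of the self-composition used for Minimum Monotone Satisfying Assignment by Alekhnovich, Buss, Moran and Pitassi [1]. Soundness against lists is studied in [6, 9, 16].

**Organization:** Section 2 constructs the verifier. Section 3 constructs and analyzes the graph and proves Theorem 1.

## 2 The Verifier

A 3SAT(5) formula has $n$ variables and $m=5n/3$ clauses. Each clause involves three distinct variables, and each variable occurs in exactly five clauses. We use the PCP theorem [7, 8] in the following form.

**Theorem 2** [15] *There is a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable 3SAT(5) formulas (yes-instances) from those in which every assignment violates at least $7\gamma m$ clauses (no-instances).*

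A *verifier* has a set $V$ of positions, an alphabet $\Sigma$ of size $q$, and a set $W$ of tests. A test $w$ queries $\ell$ positions $v_1(w),\dots,v_\ell(w)$, not necessarily distinct, and has a nonempty set $A(w)\subseteq\Sigma^\ell$ of accepted answers. Every position must be queried by some test.

A set $L\subseteq V\times\Sigma$ *passes* $w$ if some $(a_1,\dots,a_\ell)\in A(w)$ has $(v_i(w),a_i)\in L$ for all $i$. The verifier is *satisfiable* if some $L$ with exactly one symbol at each position passes every test. It is *$(s,\delta)$-sound* if every $L$ with $|L|\le s|V|$ passes at most $\delta|W|$ tests.

**Lemma 3** *There is an absolute constant $\kappa$ such that, given a 3SAT(5) formula $\phi$ and integers $c,h\ge1$, one can construct a verifier with*
$$2\le q\le(2c)^\kappa,\qquad h\le\ell\le h(2c)^\kappa,\qquad |W|\le m^\ell$$
*in time polynomial in $(mq)^\ell$, where $q$ depends only on $c$. The verifier is satisfiable if $\phi$ is a yes-instance, and $(c+1,2^{-h})$-sound if $\phi$ is a no-instance.*

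We use two operations on a verifier $U$.

**Repetition.** The verifier $U^r$ has the same positions and alphabet as $U$. Its tests are the $r$-tuples of tests of $U$. The queries are concatenated, and an answer is accepted if each of its $r$ parts is. A set $L$ passes a tuple exactly when it passes every member. So if $U$ is $(s,\delta)$-sound, then $U^r$ is $(s,\delta^r)$-sound.

**Product with $\phi$.** Let $Y$ be the set of variables of $\phi$. The verifier $\phi\otimes U$ has positions $Y\times V$ and alphabet $\{0,1\}\times\Sigma$. It has a test $(C,w)$ for each clause $C$ and each $w\in W$, which queries the $3\ell$ positions $(y,v_i(w))$ with $y$ in $C$ and $1\le i\le\ell$. For each satisfying assignment $b$ of $C$ and each $(a_1,\dots,a_\ell)\in A(w)$, it accepts the answer that has $(b(y),a_i)$ in place $(y,i)$.

**Lemma 4** *If $\phi$ is a no-instance and $U$ is $(s,1/12)$-sound, then $\phi\otimes U$ is $((1+\gamma)s,\,1-\gamma/2)$-sound.*

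**Proof:** Let $|L|\le(1+\gamma)sn|V|$. For a variable $y$ and a bit $b$, define the slice
$$L_{y,b}=\{(v,a):((y,v),(b,a))\in L\}.$$
Call $b$ a *large* value of $y$ if $|L_{y,b}|>s|V|$. There are at most $(1+\gamma)n$ such pairs $(y,b)$. Call a clause *weak* if none of its satisfying assignments consists of three large values.

We claim that at least $\gamma m$ clauses are weak. Let $n_0$ and $n_2$ count the variables with zero and with two large values, so that $n_2\le n_0+\gamma n$. If $n_0\ge\gamma n$, the variables with no large value occur in at least $5n_0/3\ge\gamma m$ clauses, all of them weak. Otherwise $n_2<2\gamma n$, and at most $5n_2\le6\gamma m$ clauses contain a variable with two large values. Take an assignment that gives each variable a large value whenever it has one. It violates at least $7\gamma m$ clauses. At least $\gamma m$ of these contain no variable with two large values, and those are weak.

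Now fix a weak clause $C$. If $L$ passes $(C,w)$ by way of the assignment $b$, then all three slices $L_{y,b(y)}$ pass $w$, and one of them has size at most $s|V|$. The variables of $C$ have at most six slices that small, and each passes at most $|W|/12$ tests. So $L$ fails at least half of the tests $(C,w)$, and hence at least a $\gamma/2$ fraction of all tests. □

**Proof of Lemma 3:** Let $U_0$ have one position, one symbol, and one test that queries the position and accepts the symbol. It is satisfiable. It is also $(1/2,1/12)$-sound, since only the empty set has size at most $1/2$.

Fix a constant $r$ with $(1-\gamma/2)^r\le1/12$, and put $U_{j+1}=(\phi\otimes U_j)^r$. If $\phi$ is a yes-instance, both operations preserve satisfiability. If $\phi$ is a no-instance, Lemma 4 shows by induction that $U_j$ is $((1+\gamma)^j/2,\,1/12)$-sound.

Let $t=O(\log 2c)$ be the least integer with $(1+\gamma)^t/2\ge c+1$, and output $(U_t)^h$. It has $q=2^t$ and $\ell=h(3r)^t$. Both operations preserve the inequality $|W|\le m^\ell$, and all tests and accepted answers can be listed within the stated time. □

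## 3 The Reduction

### 3.1 Construction

Take the verifier of Lemma 3 for $\phi$, $c$ and an integer $h$ to be chosen in Section 3.4.

**Parameters.** We set
$$\beta=2^h,\qquad T=4\ell q^2(\beta\ell)^{c+1},\qquad g=4c^2qT,\qquad X=(g|W|)^{5g},$$
$$k=X|W|,\qquad \sigma=cqk/\beta,\qquad J=\sigma T.$$
All are integers, since $\beta$ divides $X$. We will show that $k/2$ demands can be routed in a yes-instance and fewer than $4\sigma$ in a no-instance. All random choices below are uniform and independent.

**Hubs and lanes.** Create a vertex $(w,i,x)$, called a *hub*, for every $w\in W$, $0\le i\le\ell$ and $1\le x\le X$. For every $w\in W$, $1\le i\le\ell$ and $a\in\Sigma$, create a *bundle* $(w,i,a)$ of $X$ *lanes*, each of *type* $(v_i(w),a)$. One random bijection assigns these lanes their starting hubs among the hubs $(w,i-1,\cdot)$. Another assigns their ending hubs among the hubs $(w,i,\cdot)$. There are $k\ell q$ lanes in all, and at least $X$ of every type.

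**Junctions.** Create $J$ *junctions*. Each chooses a random position $v$ and then, for every $a\in\Sigma$, a random lane of type $(v,a)$. Each junction is represented by a *special edge* on two new vertices.

A lane now becomes a path. It leaves its starting hub, crosses the special edges of the junctions that chose it, in order of their creation, and arrives at its ending hub. Consecutive pieces are connected by new *regular edges* that belong to this lane alone.

**Demands.** There is a demand $(w,x,\mathbf a)$ for every $w\in W$, $1\le x\le X$ and $\mathbf a=(a_1,\dots,a_\ell)\in A(w)$. Its *canonical route* begins at the hub $(w,0,x)$. In step $i=1,\dots,\ell$ it follows the lane of bundle $(w,i,a_i)$ that starts at the current hub. The demand *uses* these $\ell$ lanes, and its source and sink are the two ends of the route. There are at most $kq^\ell$ demands.

**Removing short cycles.** Call hubs and junctions *stops*. Let $H$ be the bipartite graph in which each lane is adjacent to its two hubs and to the junctions that chose it. Discard every lane that lies on a cycle of length at most $4g$ in $H$, together with the demands that use it. The final instance consists of the union $G$ of the surviving lanes, with the surviving demands.

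**Graph size.** We have $k(\ell+1)\le k\ell q\le J$. So $H$ and $G$ each have at most $3J$ vertices, and
$$3J\le g|W|X/2,\qquad |E(G)|\le J+(k\ell q+qJ)\le2qJ. \tag{1}$$

Let $\mathcal B_1$ be the bad event that more than $k/2$ lanes are discarded.

**Lemma 5** $\Pr[\mathcal B_1]\le1/4$.

**Proof:** Any $j\le4g$ specified edges are all present in $H$ with probability at most $(2/X)^j$. Indeed, an edge to a hub prescribes one value of a random bijection. Given at most $4g$ other values, this has probability at most $1/(X-4g)\le2/X$. An edge to a junction prescribes one of its independent choices of a lane. Given the position of the junction, this has probability at most $1/X$.

By (1), there are at most $(g|W|X/2)^j$ sequences of $j$ distinct vertices of $H$. Every discarded lane begins such a sequence that forms a cycle, for some $j\le 4g$. The expected number of discarded lanes is therefore at most
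$$\sum_{j\le4g}(g|W|)^j\le2(g|W|)^{4g}\le X/8\le k/8.$$
Markov's inequality finishes the proof. □

**Lemma 6** *The canonical route of a surviving demand is a simple path. Every other path in $G$ between its source and sink has more than $g$ edges.*

**Proof:** We first show that the union of at most $2g$ surviving lanes is a forest in $G$. These lanes and their stops induce a forest in $H$, since a cycle there would have length at most $4g$. Root each of its components at a lane and list the lanes by depth. Each lane shares at most one stop, its parent, with the lanes before it. In $G$ it is thus a path that meets the earlier lanes in at most one hub or one special edge, so adding it creates no cycle.

Let $P$ be a canonical route. It never traverses the same edge twice in succession, because lanes are paths and have private regular edges. In a forest, such a walk is the unique path between its ends. Applying this to the $\ell$ lanes of $P$ shows that $P$ is simple. If $Q$ is a path with the same ends and at most $g$ edges, then $P\cup Q$ lies in the union of at most $\ell+g\le2g$ lanes, so $Q=P$. □

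The same argument shows that $G$ has no parallel edges and that different surviving demands are different pairs. From now on we call their routes *canonical paths*.

### 3.2 Yes Instance: $\phi$ is Satisfiable

**Lemma 7** *Suppose $\mathcal B_1$ does not occur. For every $\phi$, the multicommodity flow relaxation has value at least $k/(2q)$. If $\phi$ is a yes-instance, at least $k/2$ demands can be routed on edge-disjoint paths.*

**Proof:** Choose one answer $\mathbf a(w)\in A(w)$ for each test, and consider the $k$ demands $(w,x,\mathbf a(w))$. Each bundle matches its starting hubs to its ending hubs, so no two of these demands use the same lane. Hence at least $k/2$ of them survive. An edge lies on at most $q$ lanes, so each survivor can send $1/q$ along its canonical path.

If $\phi$ is a yes-instance, read the answers $\mathbf a(w)$ from a set $L$ that has one symbol per position and passes every test. Then all lanes used have their types in $L$. Each junction has only one lane of such a type, so the canonical paths are edge-disjoint. □

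### 3.3 No Instance: $\phi$ is Unsatisfiable

Let $S$ be a set of demands, surviving or not. Call $S$ *light* if no lane is used by more than $c$ of its members. A junction *blocks* $S$ if at least $c+1$ of its lanes are used by members of $S$. Let $\mathcal B_2$ be the bad event that some light set of $3\sigma$ demands is blocked by no junction.

**Lemma 8** *If $\phi$ is a no-instance, then $\Pr[\mathcal B_2]\le1/4$.*

**Proof:** Fix the bijections. This determines which lanes each demand uses, while the junctions remain random. Fix a light set $S$ of size $3\sigma$ and put $p=1/(\beta\ell)$. Let $L\subseteq V\times\Sigma$ consist of the types for which $S$ uses at least a $p$ fraction of the lanes of that type.

The set $S$ uses at most $p\cdot k\ell q=qk/\beta$ lanes whose type is outside $L$. Since $S$ is light, at most $\sigma$ of its members use such a lane. Each of the other members, of which there are at least $2\sigma$, belongs to a test that $L$ passes. A test has $qX$ lanes in its first step, so it accounts for at most $cqX$ members of $S$. Thus $L$ passes at least $2\sigma/(cqX)=2|W|/\beta$ tests, and soundness gives $|L|>(c+1)|V|$.

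It follows that at least $|V|/q$ positions have $c+1$ or more symbols in $L$. So each junction blocks $S$ with probability at least $p^{c+1}/q$, and the probability that none does is at most
$$\exp(-Jp^{c+1}/q)=\exp(-4\sigma\ell q).$$
Since $\beta=2^h\le2^\ell$, the number of choices for $S$ is at most
$$\binom{kq^\ell}{3\sigma}\le\Big(\frac{ekq^\ell}{3\sigma}\Big)^{3\sigma}\le(\beta q^\ell)^{3\sigma}\le(2q)^{3\sigma\ell}\le\exp(3\sigma\ell q).$$
Hence $\Pr[\mathcal B_2]\le e^{-\sigma\ell q}\le e^{-2}<1/4$. □

**Lemma 9** *If $\mathcal B_2$ does not occur, every ANFwC solution with congestion $c$ routes fewer than $4\sigma$ demands. In particular, so does every EDPwC solution.*

**Proof:** Call a routed demand *canonical* if more than $c/(c+1)$ of its flow follows its canonical path. We count the two kinds of demands separately.

*Canonical demands.* No edge lies on the canonical paths of $c+1$ canonical demands, so these demands form a light set. No junction blocks this set. Indeed, a canonical path is simple and so contains at most one lane of the junction, and $c+1$ used lanes would put $c+1$ different demands on its special edge. Every subset is also light and unblocked. Since $\mathcal B_2$ does not occur, there are fewer than $3\sigma$ canonical demands.

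*Non-canonical demands.* By Lemma 6, each of these sends at least $1/(c+1)\ge1/(2c)$ units of flow along paths with more than $g$ edges. It therefore consumes at least $g/(2c)$ units of capacity. By (1), the total capacity is at most $2cqJ$. So there are at most $4c^2qJ/g=\sigma$ such demands. □

### 3.4 Putting it Together

We now prove Theorem 1. Decreasing $\varepsilon$ only strengthens it, so we may assume that $\varepsilon$ is rational. Given $\phi$ and a large $N$, let $c=c(N)$ and choose $h$ so that $8cq^2R\le\beta\le32cq^2R$. This is possible because $q$ depends only on $c$. Then
$$4\sigma\le\frac{k}{2qR}. \tag{2}$$

**Size of the instance.** By (1), $G$ has at most $Z=(gm^\ell)^{6g}$ vertices. The construction takes time polynomial in $Z$: we have $q^\ell\le g^g$, and the lanes on short cycles can be found by breadth-first search.

Write $\Lambda=\log\log N$. We will have $\eta\le1$, so $c\le\Lambda$. Then $q$, $h$, $\ell$ and $\beta/R$ are all at most $\Lambda^{O(1)}$, with absolute constants in the exponent. Therefore
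$$g=16c^2q^3\ell(\beta\ell)^{c+1}\le\Lambda^{O(c)}R^{c+1}=\Lambda^{O(c)}(\log N)^{1-\varepsilon}.$$
In particular $\log g\le\Lambda^{O(1)}$. So for an absolute constant $K\ge1$,
$$\log Z=6g(\log g+\ell\log m)\le\Lambda^{Kc}(\log N)^{1-\varepsilon}\log m.$$
Set $\eta=\varepsilon/(2K)$, which gives $\Lambda^{Kc}\le(\log N)^{\varepsilon/2}$. Then $Z\le N$ whenever $N$ is large and $\log N\ge(\log m)^{2/\varepsilon}$. In that case we add isolated vertices until $G$ has exactly $N$ vertices.

**Hardness.** Suppose that one of the two problems has an $R$-approximation algorithm. Given a formula $\phi$, which we may assume is large, let $\log N=\lceil\log m\rceil^{\lceil2/\varepsilon\rceil}$. Build the instance and run the algorithm. Answer "yes" if $\mathcal B_1$ occurs, which we can check, or if the algorithm routes at least $4\sigma$ demands. This takes time $n^{\mathrm{polylog}\,n}$.

On a yes-instance the answer is always "yes". Either $\mathcal B_1$ occurs, or by Lemma 7 and (2) the algorithm routes at least $k/(2R)\ge4\sigma$ demands. On a no-instance, Lemmas 5, 8 and 9 show that the answer is "no" with probability at least $1/2$. Hence $NP\subseteq coRTIME(n^{\mathrm{polylog}\,n})$.

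The usual argument now removes the error. Amplify the resulting test for SAT, use self-reducibility to search for a satisfying assignment, and verify the assignment found. This gives $NP\subseteq RTIME(n^{\mathrm{polylog}\,n})$ as well. The two containments together give $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$, proving part (a).

**Integrality gap.** Fix any no-instance $\phi$ and let $N$ be large. By Lemmas 5 and 8, some outcome of the construction avoids both $\mathcal B_1$ and $\mathcal B_2$. On that instance the relaxation has value at least $k/(2q)$, by Lemma 7. By Lemma 9 and (2), every solution with congestion $c$ routes fewer than $k/(2qR)$ demands. This proves part (b). □

## References

[1] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1):171–191, 2001.

[2] M. Andrews. Hardness of buy-at-bulk network design. *Proc. of FOCS*, 2004.

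[3] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30(5):485–520, 2010.

[4] M. Andrews, J. Chuzhoy, S. Khanna, and L. Zhang. Hardness of the undirected edge-disjoint paths problem with congestion. *Proc. of FOCS*, 2005.

[5] M. Andrews and L. Zhang. Hardness of the undirected edge-disjoint paths problem. *Proc. of STOC*, 2005.

[6] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2):317–331, 1997.

[7] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[8] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

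[9] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *Proc. of SODA*, 2022.

[10] C. Chekuri, S. Khanna, and F. B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. *Proc. of STOC*, 2005.

[11] J. Chuzhoy, D. H. K. Kim, and R. Nimavat. Almost polynomial hardness of node-disjoint paths in grids. *Proc. of STOC*, 2018. arXiv:1711.01980.

[12] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *Proc. of FOCS*, 2012. arXiv:1208.1272.

[13] P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.

[14] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing*, 28(1):57–104, 1998.

[15] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

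[16] V. Guruswami, X. Ren, and S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. arXiv:2310.16344, 2023.

[17] V. Guruswami and K. Talwar. Hardness of low congestion routing in undirected graphs. Manuscript, 2005.

[18] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[19] A. Samorodnitsky and L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. *Proc. of STOC*, 2000.
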